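\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bc}{\mathbf c}
\newcommand{\bv}{\mathbf v}
\newcommand{\bP}{\boldsymbol\Pi}
\newcommand{\ER}{\mathrm{EBIC}_{\mathrm R}}
\newcommand{\EC}{\mathrm{EBIC}_{\mathrm C}}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}
\title{The Exact Consistency Region of EBIC-Robust in Sparse High-Dimensional Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EBIC-Robust is a scale-invariant criterion for model selection in sparse linear regression. Gohain and Jansson proved that it is consistent in two separate limits, vanishing noise and growing sample size, when the candidate models have bounded size. In this paper, we let the sample size $N$, the dimension, the sparsity and the signal-to-noise ratio (SNR) vary together, and we allow candidates with up to $N-3$ columns. For arbitrary design matrices, we prove a finite-sample error bound that implies both earlier theorems under weaker conditions. For Gaussian design matrices, we determine the consistency region with exact constants. The probability of correct selection tends to one or to zero according as the smallest of four explicit ratios stays above or below one. This holds for arbitrary coefficients, every SNR, every dimension above $N$, and sparsity up to any fixed fraction of $N$. The result shows that strong coefficients can mask weak ones. A calibrated form of the criterion removes this effect and, for sparsity that is $o(N)$ and subpolynomial in the dimension, attains the information-theoretic sample size with the exact constant.
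\end{abstract}

\section{Introduction}
Many problems in signal processing and statistics ask which few of a large number of covariates generated the data. Usually neither the number of these covariates nor the noise power is known. Information criteria are designed for this situation, and it is important to know exactly when they succeed.

We study the model
\begin{equation}
\by=\bA\bx+\be,\qquad \be\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N),
\end{equation}
where $\by\in\mathbb R^N$ and $\bA\in\mathbb R^{N\times p}$ are observed, $p\ge2$, and $\bx$ and $\sigma^2>0$ are unknown. The support $\cS$ of $\bx$ has unknown cardinality $k_0\ge1$. A criterion scores every support with at most $K$ elements and returns a minimizer $\hat\cS$. It is called consistent if $\Pr\{\hat\cS=\cS\}\to1$.

The extended Bayesian information criterion (EBIC) \cite{CC} is consistent as $N\to\infty$ when $k_0$ is fixed and $p$ is polynomial in $N$. The extended Fisher information criterion \cite{OJ} is also consistent as $\sigma^2\to0$, but it depends on the scale of the data. Gohain and Jansson \cite{GJ} introduced the scale-invariant EBIC-Robust ($\ER$) and proved its consistency in each of the two limits. A block-sparse version appears in \cite{GJ2}. The theorems of \cite{GJ} give sufficient conditions only, and they keep $k_0$ and $K$ fixed.

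Growing sparsity has been treated for other criteria. The analysis of EBIC in \cite{LC} assumes $k_0\ln p=o(N)$, $K=\mathcal O(k_0)$, and a separation between models of larger order than $k_0\ln p$. Related sufficient conditions are given in \cite{KKC,WKL}, and for correlated designs in \cite{ZLY}. The criterion of \cite{GA} has optimal sample complexity up to constants when the weakest coefficient is at most of the order of $\sigma$. Its penalty uses the minimal signal strength, and its guarantee needs $N\gtrsim\ln\binom pK$. Penalties for unknown variance with finite-sample risk bounds are developed in \cite{BGH}. For the pivotal criterion of \cite{SCG}, a phase transition in support recovery is observed in simulations.

Apart from information criteria, the limits of support recovery under Gaussian designs are studied in \cite{WWR,Rad,JKR}, with known sparsity. Adaptive procedures with guarantees up to constants are given in \cite{NT}. These works do not determine the behaviour of $\ER$, which compares models of all sizes through a penalty that depends on the data.

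In this paper, we first prove a finite-sample bound for arbitrary designs that contains both theorems of \cite{GJ} (Theorem~\ref{t1}). Our main result, Theorem~\ref{t2}, is a zero--one law for $\ER$ under Gaussian designs, with matching sufficient and necessary conditions. It needs neither $k_0\ln p=o(N)$ nor $K\ll N$, and it places no restriction on the SNR or on the sizes of the coefficients. Theorem~\ref{t3} gives the corresponding law for a calibrated form of the criterion.

Vectors and matrices are written in boldface. The columns of $\bA$ indexed by $\cI$ form $\bA_\cI$. The projection on their span is $\bP_\cI$, and $\bP_\cI^\perp=\mathbf I_N-\bP_\cI$. We write $|\cI|$ for cardinality, $\|\cdot\|$ for the Euclidean norm, and $\chi^2_\nu(\delta)$ for the chi-squared law with noncentrality $\delta$. The abbreviation w.h.p.\ means with probability tending to one.

\section{Background}
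\subsection{EBIC-Robust}
The candidates are all supports $\cI$, including the empty one, with $k=|\cI|\le K$, where $k_0\le K\le N-3$. Let $\hat\sigma_\cI^2=\|\bP_\cI^\perp\by\|^2/N$ and $\hat\sigma_0^2=\|\by\|^2/N$. For a hyperparameter $\zeta\ge0$,
\begin{equation}
\ER(\cI)=N\ln\hat\sigma_\cI^2+k\ln\frac N{2\pi}+(k+2)\ln\frac{\hat\sigma_0^2}{\hat\sigma_\cI^2}+2k\zeta\ln p .
\end{equation}
Under a sparse Riesz condition of order $2K$, \cite{GJ} proves consistency as $\sigma^2\to0$ with $N,p$ fixed. It also proves consistency as $N\to\infty$ with fixed SNR, $p=N^d$ and $\zeta>1-1/(2d)$.

\subsection{The Effective Penalty}
Put $n=N-2$, $R_\cI=\|\bP_\cI^\perp\by\|^2/\sigma^2$ and $\lambda=\ln(N/2\pi)+2\zeta\ln p$. Then $\ER(\cI)=N\ln\hat\sigma_0^2+(n-k)\ln(R_\cI/R_\emptyset)+k\lambda$. For a candidate $\cI$, we always write $m=|\cS\setminus\cI|$ and $t=|\cI\setminus\cS|$. The difference $\ER(\cI)-\ER(\cS)$ equals
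\begin{equation}\label{Q}
Q(\cI)=(n-k)\ln\frac{R_\cI}{R_\cS}+(t-m)\hat\Lambda,
\end{equation}
where $\hat\Lambda=\lambda+\ln(R_\emptyset/R_\cS)$. Let $\SNR=\mathbb E\|\bA\bx\|^2/(N\sigma^2)$. Replacing $R_\emptyset$ and $R_\cS$ by their means gives the \emph{effective penalty}
\begin{equation}\label{Lam}
\Lambda=\lambda+\ln\frac{N(1+\SNR)}{N-k_0}.
\end{equation}
Suppose that $\bA$ is deterministic with $\bA_\cS$ of full column rank, or that it has i.i.d.\ Gaussian entries. Lemma~\ref{l2} in Appendix~A, applied to $R_\emptyset$ and $R_\cS$, gives
\begin{equation}\label{conc}
\Pr\{|\hat\Lambda-\Lambda|>w\}\le8e^{-w/2},\qquad w>0.
\end{equation}

\section{Proposed Calibration: EBIC-Calibrated}
By \eqref{Lam}, one strong coefficient raises the penalty paid by all the others. This can be avoided by choosing $\zeta$ from the data. Let $L=2\ln p+\sqrt{\ln p}$ and define
\begin{equation}
\EC(\cI)=N\ln\hat\sigma_\cI^2+\frac{NkL}{N-k-2}.
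\end{equation}
The denominator is the one in the small-sample corrections of \cite{HT,McQ}. The minimizer is invariant to the scale of $\by$. Direct calculation shows that $\frac{n-k}N[\EC(\cI)-\EC(\cS)]$ is the expression \eqref{Q} with $\hat\Lambda$ replaced by
\begin{equation}
\Lambda_{\mathrm C}=nL/(n-k_0).
\end{equation}
Hence one analysis of \eqref{Q} covers both criteria. The same identities hold with any reference model in place of $\cS$. A minimizer $\hat\cI$ of $\EC$ therefore also minimizes $\ER$ for the real, possibly negative, value of $\zeta$ defined by $\lambda+\ln(R_\emptyset/R_{\hat\cI})=nL/(n-|\hat\cI|)$.

\section{Consistency of $\ER$ and $\EC$}
\subsection{Identifiability of the Model}
For a deterministic design, we measure the separation of $\cI$ from the true model by
\begin{equation}
\Delta_\cI=(n-k)\ln\Big(1+\frac{\delta_\cI}{N-k}\Big),\qquad
\delta_\cI=\frac{\|\bP_\cI^\perp\bA\bx\|^2}{\sigma^2}.
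\end{equation}
Given $u>0$, put
\[
\ell=2\ln p+u,\qquad H_\cI=t\ell+m(2\ln k_0+u),\qquad H'_\cI=H_\cI+(m-t)\Lambda .
\]
Separation is needed only when $H'_\cI>0$. The other candidates may even contain $\bA\bx$ in their span.

\subsection{Consistency for an Arbitrary Design Matrix}
\begin{theorem}\label{t1}
Let $\bA$ be deterministic, with $\bA_\cS$ of full column rank, and let $k_0\le K\le N-3$. Assume that $\Lambda\ge\ell$ and that
\begin{equation}\label{sep}
\Delta_\cI\ge\Big(\sqrt{H_\cI}+\sqrt{H'_\cI}\Big)^2
\end{equation}
for every candidate with $H'_\cI>0$. Then $\ER$ satisfies $\Pr\{\hat\cS\ne\cS\}\le13(\ell e^{-u})^{1/4}$.
\end{theorem}

\textit{Proof.} For $\cI\ne\cS$, consider the concave function $f(\theta)=\theta[(1-\theta)\Delta_\cI+(t-m)\Lambda]$. We first find $\theta_*\in(0,1]$ with $f(\theta_*)\ge H_\cI$.

$(a)$ \textit{Case $H'_\cI\le0$}: This includes all overfitted models. Here $f(1)=H_\cI-H'_\cI\ge H_\cI$.

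$(b)$ \textit{Case $H'_\cI>0$}: Take $\theta_*=\sqrt{H_\cI}/(\sqrt{H_\cI}+\sqrt{H'_\cI})$ and substitute \eqref{sep}.

Now let $\theta=(1-1/\ell)\theta_*$. Since $f(0)=0$ and $H_\cI\le(m+t)\ell$, concavity gives $f(\theta)\ge H_\cI-(m+t)$. Also $1-\theta\ge1/\ell$. Lemma~\ref{l1} in Appendix~A, with $z=(m-t)\Lambda+(m+t)w$, yields
\[
\Pr\{Q(\cI)\le0,\ |\hat\Lambda-\Lambda|\le w\}\le p^{-t}k_0^{-m}\eta^{m+t},
\qquad \eta=(\ell e^{1+w-u})^{1/2}.
\]
At most $p^tk_0^m/(t!\,m!)$ candidates have given $(m,t)$. By \eqref{conc}, the error probability is thus at most $e^{2\eta}-1+8e^{-w/2}$. We may assume that $\alpha=(\ell e^{-u})^{1/4}<1/13$. The choice $w=-2\ln\alpha$ gives $\eta=\sqrt e\,\alpha$ and $e^{2\eta}-1\le3\eta\le5\alpha$. The total is at most $13\alpha$. \hfill$\blacksquare$

\begin{corollary}\label{c1}
The following hold for every $K$ with $k_0\le K\le N-3$.

(i) Fix $\bA$, $\bx$ and $\zeta$. If $\bA\bx$ is not in the span of $\bA_\cI$ for any $\cI\ne\cS$ with $|\cI|\le k_0$, then $\ER$ is consistent as $\sigma^2\to0$.

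(ii) Let $0<\epsilon<1/2$ and $k_1=(1+2/\epsilon)k_0\le N/2-2$. Suppose that the eigenvalues of $N^{-1}\bA_\cI^T\bA_\cI$ are at least $\omega>0$ whenever $\cI\supseteq\cS$ and $|\cI|\le k_1$. With $x_{\min}=\min_{i\in\cS}|x_i|$, assume
\[
(1-2\epsilon)\Lambda\ge2\ln p,\qquad
N\ln\big(1+\omega k_0x_{\min}^2/\sigma^2\big)\ge14k_0\Lambda/\epsilon .
\]
Then $\Pr\{\hat\cS\ne\cS\}\le13\Lambda^{1/4}e^{-\epsilon\Lambda/4}$.
\end{corollary}

\textit{Proof.} (i) The assumption implies that $\bA_\cS$ has full rank, and $\Lambda=\ln\sigma^{-2}+\mathcal O(1)$. Take $u=\sqrt\Lambda$. For small $\sigma$, $H'_\cI>0$ forces $k\le k_0$. Then $\Delta_\cI=(n-k+o(1))\Lambda$, while the right side of \eqref{sep} is $(k_0-k+o(1))\Lambda$. Since $n>k_0$, Theorem~\ref{t1} applies.

(ii) Take $u=\epsilon\Lambda$. Then $H_\cI\le(m+t)\Lambda$ and $H'_\cI\le(2m-\epsilon t)\Lambda$. Only $t<2m/\epsilon$ has to be considered, and there the right side of \eqref{sep} is at most $(6m+2t)\Lambda\le7m\Lambda/\epsilon$. Since $|\cI\cup\cS|\le k_1$, we have $\delta_\cI\ge N\omega m x_{\min}^2/\sigma^2$ and $n-k\ge N/2$. Concavity of the logarithm gives
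\[
\Delta_\cI\ge\frac{Nm}{2k_0}\ln\big(1+\omega k_0x_{\min}^2/\sigma^2\big)\ge7m\Lambda/\epsilon ,
\]
so Theorem~\ref{t1} applies. \hfill$\blacksquare$

Part (i) contains Theorem~1 of \cite{GJ}. Its assumption is minimal: if it fails, a different support of size at most $k_0$ produces the same data. Part (ii) contains Theorem~2 of \cite{GJ}. It also allows $k_0\ln p$ to exceed $N$ when the signal is strong.

\subsection{The Exact Consistency Region for a Gaussian Design Matrix}
From now on, $\bA$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $\be$. We let $N\to\infty$. The quantities $p,k_0,K,\bx,\sigma$ and $\zeta\ge0$ may depend on $N$ in any way, subject to
\begin{equation}\label{reg}
p>N,\qquad 1\le k_0\le(1-c)N,\qquad k_0<K\le N-3
\end{equation}
for a fixed $c>0$. Label the columns so that $\cS=\{1,\dots,k_0\}$ and $s_i=x_i^2/\sigma^2$ satisfies $s_1\le\dots\le s_{k_0}$. Then $\SNR=\sum_is_i$. Define
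\[
g_m=\ln(1+s_1+\dots+s_m),\qquad n_m=n-k_0+m,\qquad t_m=K-k_0+m,
\]
and the affine function $\phi_m(t)=(n_m-t)g_m+(t-m)\Lambda$. With minima over $1\le m\le k_0$, let
\begin{equation}
\begin{aligned}
\Gamma_1&=\frac{\Lambda}{2\ln p},&
\Gamma_2&=\min_m\frac{n_0s_m}{(\sqrt\Lambda+\sqrt{2\ln m})^2},\\
\Gamma_3&=\min_m\frac{n_mg_m}{m\Lambda},\qquad&
\Gamma_4&=\min_m\frac{\phi_m(t_m)}{2t_m\ln(p/N)}.
\end{aligned}
\end{equation}
The four ratios correspond to four errors: adding one false column, dropping one true column, dropping the $m$ weakest columns together, and replacing those columns by a large set of false ones. The denominator of $\Gamma_2$ has the form familiar from exact recovery by thresholding \cite{GJWY}.

\begin{theorem}\label{t2}
Assume \eqref{reg} and let $\Gamma=\min\{\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4\}$. Then $\ER$ satisfies
\[
\Pr\{\hat\cS=\cS\}\to
\begin{cases}
1&\text{if }\liminf\Gamma>1,\\
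0&\text{if }\limsup\Gamma<1.
\end{cases}
\]
\end{theorem}

\textit{Proof.} Parts $(a)$--$(c)$ prove consistency, and part $(d)$ proves the converse. Note that $\Lambda\ge\ln(N/2\pi)\to\infty$, that $n_0\asymp N$, and that $\hat\Lambda=\Lambda+\mathcal O_P(1)$ by \eqref{conc}. For a candidate $\cI$, put $\cD=\cS\setminus\cI$ and
\[
V_\cD=\ln(R_{\cS\setminus\cD}/R_\cS),\qquad G_\cI=(n-k)\ln(R_{\cS\setminus\cD}/R_\cI).
\]
Since $n-k=n_m-t$,
\begin{equation}\label{dec}
Q(\cI)=(n_m-t)V_\cD-G_\cI+(t-m)\hat\Lambda .
\end{equation}
Given $(\bA_\cS,\be)$, the ratio $R_\cI/R_{\cS\setminus\cD}$ is the squared distance from a fixed unit vector to a uniformly random $t$-dimensional subspace of $\mathbb R^{n_m+2}$. Its law is unchanged if the vector is random and the subspace is fixed. This is the overfitted case of Lemma~\ref{l1}, with true support $\cS\setminus\cD$. Hence, with $\theta=1-1/\Lambda$,
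\begin{equation}\label{G}
\Pr\{G_\cI\ge z\mid\bA_\cS,\be\}\le\Lambda^{t/2}e^{-\theta z/2}.
\end{equation}

$(a)$ \textit{Deterministic inequalities}: Let $\Gamma\ge1+\epsilon_0$, where $0<\epsilon_0\le1$. We claim that, for some fixed $\epsilon\in(0,1)$ and all large $N$,
\begin{gather}
\Lambda\ge2\ln p+3\ln\Lambda,\qquad\Gamma_2\ge1+\epsilon,\label{P1}\\
\phi_m(t)-\epsilon(n_m-t)g_m\ge2\ln\tbinom pt+10(m+t)\ln\Lambda\label{P2}
\end{gather}
for all $1\le m\le k_0$ and $0\le t\le t_m$. Only \eqref{P2} needs an argument. We first show that
\begin{equation}\label{gap}
\phi_m(t)-2\ln\tbinom pt\ge c_1(m+t)\Lambda
\end{equation}
for a constant $c_1>0$. If $t\le\epsilon_0n_m/4$, the bound on $\Gamma_3$ gives $(n_m-t)g_m\ge(1+\epsilon_0/2)m\Lambda$. The bound on $\Gamma_1$ gives $\Lambda-2\ln p\ge\epsilon_0\Lambda/2$, and \eqref{gap} follows.

If $t>\epsilon_0n_m/4$, then $\ln\binom pt\le t\ln(p/N)+\mathcal O(t)$. We have $\phi_m(0)\ge\epsilon_0m\Lambda$ and $\phi_m(n_m)=n_0\Lambda$. By linear interpolation, $\phi_m(t)\ge c_2(m+t)\Lambda$ on $[0,n_m]$ for a constant $c_2>0$. The affine inequality $\phi_m(t)-2t\ln(p/N)\ge\epsilon_0\phi_m(t)/2$ holds at $t=0$, and at $t=t_m$ by the bound on $\Gamma_4$. It therefore holds on $[0,t_m]$, and \eqref{gap} follows again.

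Finally, $(n_m-t)g_m\le\phi_m(t)+m\Lambda$ and $2\ln\binom pt\le t\Lambda$. The left side of \eqref{P2} is thus at least $2\ln\binom pt+[(1-\epsilon)c_1-\epsilon](m+t)\Lambda$. This proves \eqref{P2} for small $\epsilon$.

In parts $(b)$ and $(c)$, we use only \eqref{P1}, \eqref{P2} and the fact that $|\hat\Lambda-\Lambda|\le\ln\Lambda$ w.h.p. Set $m_*=N/\Lambda^{3/2}$.

$(b)$ \textit{Overfitting and mild misfitting} ($0\le m\le m_*$): Let $\hat\bx$ be the least-squares estimate on $\cS$. Then
\begin{equation}\label{LS}
R_{\cS\setminus\cD}-R_\cS=\hat\bx_\cD^T\mathbf W_\cD\hat\bx_\cD/\sigma^2,\qquad
\mathbf W_\cD=\bA_\cD^T\bP^\perp_{\cS\setminus\cD}\bA_\cD .
\end{equation}
The matrix $\mathbf W_\cD$ is Wishart with $n_m+2$ degrees of freedom. There are $e^{o(N)}$ sets with $1\le|\cD|\le\max\{1,m_*\}$. Fix a small $\eta>0$. By \eqref{DS} in Appendix~A, w.h.p.\ the eigenvalues of all these matrices lie in $[(1-\eta)n_0,(1+\eta)n_0]$. Condition on such an $\bA_\cS$.

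The variable $Y_i=\sqrt{(1-\eta)n_0}\,\hat x_i/\sigma$ is Gaussian with variance $(1-\eta)n_0/\mathbf W_{\{i\}}\le1$. Put $a=\sqrt{(1+\eta)\Lambda}$ and $b_i=\sqrt{2\ln i+\eta\Lambda}\le a$. For small $\eta$, \eqref{P1} gives $|\mathbb EY_i|\ge a+b_i$. With $h=b_i/a\le1$,
\[
\mathbb E\min\{1,e^{-(Y_i^2-a^2)/2}\}\le\mathbb Ee^{-h(Y_i^2-a^2)/2}
\le\exp\Big\{\frac{ha^2}2-\frac{h(a+b_i)^2}{2(1+h)}\Big\}=e^{-b_i^2/2}.
\]
The sum over $i$ is at most $(1+\ln k_0)e^{-\eta\Lambda/2}\to0$. Also $k_0e^{-\Lambda}\to0$. Hence the variables $U_i=\min\{Y_i^2-a^2,2\Lambda\}$ are all positive w.h.p., and $\sum_ie^{-U_i/2}=o_P(1)$.

Let $X=\sum_{i\in\cD}(U_i+a^2)$. By \eqref{LS}, $R_{\cS\setminus\cD}-R_\cS\ge X$. Moreover, $X\le4m\Lambda\le4N/\sqrt\Lambda$ and $R_\cS=n_0(1+o_P(1))$. Uniformly over the candidates under consideration,
\[
(n_m-t)V_\cD\ge n_0\ln(1+X/R_\cS)-tX/R_\cS\ge X-o_P(1)(m\Lambda+t).
\]
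By \eqref{dec}, on an event that is determined by $(\bA_\cS,\be)$ and holds w.h.p., we get $Q(\cI)\ge z_\cI-G_\cI$, where
\[
z_\cI=\sum_{i\in\cD}(U_i+3)+t(\Lambda-\ln\Lambda-1).
\]
Since $U_i\le2\Lambda$, we have $\theta z_\cI\ge\sum_{i\in\cD}U_i+t(\Lambda-\ln\Lambda-2)$. Summing \eqref{G} over these $\cI\ne\cS$ bounds the conditional probability of an error by
\[
\exp\Big\{\sum_ie^{-U_i/2}+p\Lambda e^{1-\Lambda/2}\Big\}-1 .
\]
This is $o_P(1)$ by \eqref{P1}.

$(c)$ \textit{Severe misfitting} ($m>m_*$): Here $\binom{k_0}m\le(e\Lambda^{3/2})^m\le\Lambda^{2m}$. Taking $t=0$ in \eqref{P2} gives $g_m\ge m\Lambda/N$, so $N\min\{g_m,g_m^2\}\ge m\sqrt\Lambda$. We have
\begin{equation}\label{law}
R_{\cS\setminus\cD}\sim\Big(1+\sum_{i\in\cD}s_i\Big)\chi^2_{n_m+2},\qquad R_\cS\sim\chi^2_{n_0+2}.
\end{equation}
Apply \eqref{chi} to both variables with $w=\epsilon g_m/2$. This gives $\Pr\{V_\cD<(1-\epsilon)g_m\}\le4e^{-c_3m\sqrt\Lambda}$ for a constant $c_3>0$. The sum over all $\cD$ with $m>m_*$ tends to zero.

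Next, \eqref{G} and $2\ln\binom pt\le t\Lambda$ give, for large $N$,
\[
\Pr\big\{G_\cI\ge2\ln\tbinom pt+8(m+t)\ln\Lambda\big\}\le\tbinom pt^{-1}\Lambda^{-3(m+t)}.
\]
The sum over these candidates is at most $\sum_{m\ge1,t\ge0}\Lambda^{-m-3t}\to0$. By \eqref{dec} and \eqref{P2}, w.h.p.\ all of them satisfy $Q(\cI)\ge(m+t)\ln\Lambda>0$. This proves consistency.

$(d)$ \textit{Converse}: By passing to subsequences, we may assume that each $\Gamma_j$ converges in $[0,\infty]$ and that one limit is below one. In each case we find, w.h.p., a candidate with $Q(\cI)<0$. Below, $\epsilon>0$ is a small constant and $m$ attains the minimum in question.

\textit{Case $\Gamma_1\le1-\epsilon$.} Let $\nu=N-k_0-1$. Given $(\bA_\cS,\be)$, the variables $T_j=\ln(R_\cS/R_{\cS\cup\{j\}})$, $j\notin\cS$, are i.i.d., and $e^{-T_j}\sim\mathrm{Beta}(\nu/2,1/2)$. The density of $T_j$ is
\[
\frac{e^{-\nu w/2}(1-e^{-w})^{-1/2}}{B(\nu/2,1/2)}\ge\frac{e^{-\nu w/2}w^{-1/2}}{B(\nu/2,1/2)}.
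\]
Since $\sqrt\nu B(\nu/2,1/2)\to\sqrt{2\pi}$, we get $\Pr\{\nu T_j\ge z\}\ge(1-o(1))\Pr\{\chi_1^2\ge z\}$, uniformly in $z$. At $z=(2-\epsilon)\ln p$, this lower bound is $p^{-1+\epsilon/2-o(1)}$. There are at least $cp$ indices, so w.h.p.\ one of them has $\nu T_j\ge z$. For that index, $Q(\cS\cup\{j\})=\hat\Lambda-(\nu-2)T_j<0$ w.h.p.

\textit{Case $\Gamma_2\le(1-\epsilon)^2$.} With $b=\sqrt{2\ln m}$, we have $\sqrt{n_0s_i}\le(1-\epsilon)(\sqrt\Lambda+b)$ for all $i\le m$. The vector $(\hat\bx-\bx_\cS)/\sigma$ is rotation invariant, and its squared norm has Hotelling's law $\chi^2_{k_0}/\chi^2_{N-k_0+1}$, with independent numerator and denominator. Hence $\sqrt{n_0}(\hat\bx-\bx_\cS)/\sigma$ has the law of $\varrho\mathbf Z$. Here $\mathbf Z$ is standard Gaussian, and $\varrho=1+o_P(1)$ is independent of $\mathbf Z$.

Given $\varrho$, the events $\sqrt{n_0}|\hat x_i|/\sigma\le(1-\epsilon/2)\sqrt\Lambda$, $i\le m$, are independent. The probability of such an event decreases with $|x_i|$, so it is at least
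\[
\Pr\big\{|\varrho Z_1+(1-\epsilon)b|\le\epsilon\sqrt\Lambda/2\ \big|\ \varrho\big\}.
\]
Along a subsequence where $m$ is bounded, this tends to one. Along a subsequence where $m\to\infty$, it is at least $m^{-(1-\epsilon)^2-o_P(1)}$. In both cases one of the events occurs w.h.p. Since $\max_i\mathbf W_{\{i\}}=n_0(1+o_P(1))$, \eqref{LS} gives for that index
\[
Q(\cS\setminus\{i\})\le(1+o_P(1))(1-\epsilon/2)^2\Lambda-\hat\Lambda,
\]
which is negative w.h.p.

\textit{Case $\Gamma_3\le1-\epsilon$.} Let $\cD=\{1,\dots,m\}$ and $\rho=e^{g_m}-1$. Then $R_{\cS\setminus\cD}-R_\cS=\|\bv+\mathbf w\|^2$, where $\|\bv\|^2\sim\rho\chi^2_{n_m+2}$ and $\|\mathbf w\|^2\sim\chi^2_m$. Using $\|\bv+\mathbf w\|^2\le(1+\epsilon/4)\|\bv\|^2+(1+4/\epsilon)\|\mathbf w\|^2$, we obtain w.h.p.
\[
e^{V_\cD}\le1+(1+\epsilon/2)(n_m/n_0)\rho+\mathcal O_P(m/N).
\]
Since $\ln(n_m/n_0)\le m/n_0$, it follows that $V_\cD\le(1+\epsilon/2)g_m+\mathcal O_P(m/N)$. Thus $Q(\cS\setminus\cD)\le-\epsilon m\Lambda/2+\mathcal O_P(m)$, which is negative w.h.p.

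\textit{Case $\Gamma_4\le1-\epsilon$.} We may assume that the limits of $\Gamma_1$ and $\Gamma_3$ are at least one. For every $m$, substituting $g_m\ge\Gamma_3m\Lambda/n_m$ and using $m\le t_m\le n_m$ gives
\begin{equation}\label{red}
\phi_m(t_m)\ge\min\{1,\Gamma_3\}\,t_m\Lambda\,n_0/n_m .
\end{equation}
For the minimizing $m$, therefore, $(1-o(1))(n_0/n_m)\ln p\le(1-\epsilon)\ln(p/N)$. This forces $m\asymp N$, hence $t_m\asymp N$. It also forces $p/N\ge N^{c_4}$ for a constant $c_4>0$.

Let $\cD=\{1,\dots,m\}$, $\eta=\epsilon/4$ and $t=\lfloor(1-\eta)t_m\rfloor$. Condition on $(\bA_\cS,\be)$. Apply Lemma~\ref{l4} of Appendix~B in the range of $\bP^\perp_{\cS\setminus\cD}$, which has dimension $n_m+2$. The target is the normalized residual, and the vectors are the projections of the $p-k_0$ false columns. W.h.p., adding some $t$ false columns to $\cS\setminus\cD$ produces a candidate with
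\[
G_\cI\ge\big((1-\eta)^2-o(1)\big)\,2t_m\ln(p/N).
\]
By \eqref{law}, $V_\cD=g_m+\mathcal O_P(1)$. As $\zeta\ge0$, we have $g_m\le\Lambda$, so $\phi_m(t)\le\phi_m(t_m)$. Now \eqref{dec} gives
\[
Q(\cI)\le\big[1-\epsilon-(1-\eta)^2+o(1)\big]\,2t_m\ln(p/N)+\mathcal O_P(N),
\]
which is negative w.h.p. \hfill$\blacksquare$

\subsection{Consistency of the Calibrated Criterion}
\begin{theorem}\label{t3}
Assume \eqref{reg}. Let $\Gamma_{\mathrm C}$ be $\min\{\Gamma_2,\Gamma_3\}$ evaluated at $\Lambda=\Lambda_{\mathrm C}$. For $\EC$, $\Pr\{\hat\cS=\cS\}$ tends to one if $\liminf\Gamma_{\mathrm C}>1$, and to zero if $\limsup\Gamma_{\mathrm C}<1$.
\end{theorem}

\textit{Proof.} Take $\hat\Lambda=\Lambda=\Lambda_{\mathrm C}$ in the preceding proof. The second and third cases of part $(d)$ apply unchanged. For consistency, it remains to check \eqref{P1} and \eqref{P2}. Since $L\le\Lambda=\mathcal O(L)$, we have $\ln\Lambda=o(\sqrt{\ln p})$, and \eqref{P1} follows.

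In \eqref{P2}, replace $\ln\binom pt$ by the larger quantity $t\ln p$. Both sides are then affine on $[0,n_m]$. At $t=0$, the inequality holds for small $\epsilon$ because $\liminf\Gamma_3>1$. At $t=n_m$, the left side is $n_0\Lambda=nL$, which exceeds $2n\ln p+20n\ln\Lambda$ for large $N$. \hfill$\blacksquare$

\begin{corollary}\label{c2}
Assume \eqref{reg} and $k_0=o(N)$.

(i) If some sequence $\zeta$, even one depending on $\bx$ and $\sigma$, gives $\liminf\Gamma>1$, then $\EC$ is consistent.

(ii) Suppose also that $\ln k_0=o(\ln p)$, and let $N_*=\max_m(2m\ln p)/g_m$. If $\liminf N/N_*>1$, then $\EC$ is consistent. If $\limsup N/N_*<1$, no rule is consistent uniformly over the permutations of $\bx$, even if it knows $\sigma$ and the nonzero values.
\end{corollary}

\textit{Proof.} We have $\Lambda_{\mathrm C}=(2+o(1))\ln p$. In (i), this is eventually smaller than $\Lambda$, and $\Gamma_2,\Gamma_3$ decrease with the penalty. In (ii), $\Gamma_3=(1+o(1))N/N_*$. Also $\Gamma_2\ge(1-o(1))N/N_*$, because $s_m\ge g_1$.

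For the converse, we use the argument of \cite{WWR}. Permute $\bx$ at random, let $m$ attain $N_*$, and reveal the positions of the $k_0-m$ strongest coefficients. The remaining support is uniform among $\binom{p-k_0+m}m=p^{m(1-o(1))}$ sets. After subtracting the revealed part, each measurement has variance $\sigma^2e^{g_m}$. The mutual information with the data is thus at most $Ng_m/2$. By Fano's inequality, the error probability is at least $1-N/N_*-o(1)$. \hfill$\blacksquare$

For fixed and known $k_0$, the threshold $N_*$ is due to \cite{JKR}. Here it is attained by an information criterion that uses no knowledge of $k_0$, $\sigma$ or the signal strength.

\subsection{Discussion on the Hyperparameter $\zeta$ and the Bound $K$}
Let $p=N^d$ with $d>1$, let $1+\SNR=N^{\xi+o(1)}$, and fix $\zeta$. Then $\Lambda=(\tau+o(1))\ln N$, where $\tau=1+2\zeta d+\xi$. The ratio $\Gamma_1$ shows that the exact overfitting threshold is
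\[
\boxed{\zeta>1-\frac{1+\xi}{2d}}.
\]
The constant in \cite{GJ} is therefore sharp at fixed SNR, and it decreases when the SNR grows polynomially.

A high SNR can also harm $\ER$. Take $k_0=2$, $s_1=b(\ln N)/N$ and $s_2=N^\xi$. With the best $\zeta\ge0$, the threshold for $b$ is $\max\{2d,1+\xi\}$. For $\EC$ it is $2d$, whatever the value of $\xi$.

If $k_0=o(N)$, then \eqref{red} makes the condition on $\Gamma_4$ redundant, so the region does not depend on $K$. This changes for linear sparsity. Take equal magnitudes, $\xi>0$, $k_0/N\to\alpha\in(0,1)$ and $K/N\to\beta$. Then $\Gamma_2\to\infty$, and $g_m\sim\xi\ln N$ for $m\asymp N$. Indices $m=o(N)$ impose no further condition, by the concavity of $g_m$ and \eqref{red}. The region becomes
\[
\tau>2d,\qquad \alpha\tau<\xi,\qquad (1-\beta)\xi+(\beta-\alpha)\tau>2\beta(d-1).
\]
For example, with $d=5$, $\xi=11$, $\zeta=0$ and $\alpha=1/2$, $\ER$ succeeds w.h.p.\ for $\beta<5/7$ and fails w.h.p.\ for $\beta>5/7$.

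\section{Conclusion}
We have extended the consistency theorems for $\ER$ to a finite-sample bound for arbitrary designs and to a zero--one law for Gaussian designs. The law identifies four ways in which the criterion can fail. The calibrated criterion avoids two of them, and its effective penalty does not grow with the SNR. For the same reason, we do not claim that $\EC$ is consistent as $\sigma^2\to0$ with $N$ and $p$ fixed. The positive results carry over to any data-dependent list of candidates that contains $\cS$ w.h.p., while the converse concerns the full search. The critical case $\Gamma\to1$ is not treated.

\appendices
\section{Statistical Analysis of the Residuals}
We use two standard bounds. The singular values of a $\nu\times m$ standard Gaussian matrix, $m\le\nu$, all lie in
\begin{equation}\label{DS}
[\sqrt\nu-\sqrt m-w,\ \sqrt\nu+\sqrt m+w]
\end{equation}
with probability at least $1-2e^{-w^2/2}$ \cite{DS}. The Chernoff bound for the chi-squared law gives
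\begin{equation}\label{chi}
\Pr\{|\ln(\chi^2_\nu/\nu)|>w\}\le2e^{-\nu\min\{w,w^2\}/6}.
\end{equation}
The next lemma is an analogue, for ratios of residuals, of the Chernoff bounds for their differences in \cite{Rad}.

\begin{lemma}\label{l1}
Let $\bA$ be deterministic and let $\bA_\cS$ have full column rank, where $\cS$ may be empty. For $k=|\cI|\le N-3$, $z\in\mathbb R$ and $0<\theta<1$,
\[
\Pr\{(n-k)\ln(R_\cI/R_\cS)\le z\}\le(1-\theta)^{-t/2}\exp\Big\{-\frac\theta2\big[(1-\theta)\Delta_\cI-z\big]\Big\}.
\]
\end{lemma}

\textit{Proof.} Take $\sigma=1$, and put $\nu=N-k$, $\tau=e^{z/(\nu-2)}$ and $b=(1-\theta)\tau+\theta$. The vectors $\be_1=\bP_\cI^\perp\be$ and $\be_2=(\bP_\cI-\bP_{\cI\cap\cS})\be$ are independent. They are standard Gaussian in dimensions $\nu+j$ and $t-j$, where $j=k-\operatorname{rank}\bA_\cI$. We have $R_\cS\le\|\be_1\|^2+\|\be_2\|^2$ and $R_\cI=\|\bv+\be_1\|^2$, with $\|\bv\|^2=\delta_\cI$. By Markov's inequality, the probability is at most
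\[
\mathbb E\exp\Big\{\frac\theta2\Big(\|\be_1\|^2+\|\be_2\|^2-\frac{\|\bv+\be_1\|^2}\tau\Big)\Big\}
=(1-\theta)^{-\frac{t-j}2}\Big(\frac b\tau\Big)^{-\frac{\nu+j}2}e^{-\theta(1-\theta)\delta_\cI/(2b)}.
\]
Since $b/\tau\ge1-\theta$, setting $j=0$ only increases this bound. We claim that, for $w\ge0$,
\begin{equation}\label{el}
\ln b-(1-\theta)\ln\tau+\theta(1-\theta)\big[w/b-\ln(1+w)\big]\ge0 .
\end{equation}
If $\tau\le1$, the bracket is nonnegative, and $\ln b\ge(1-\theta)\ln\tau$ by concavity. If $\tau>1$, the minimum over $w$ is at $w=b-1$. The resulting function of $\tau$ vanishes at $\tau=1$, and its derivative is
\[
\frac{\theta(1-\theta)(\tau-1)}b\Big[\frac1\tau-\frac{(1-\theta)^2}b\Big]\ge0 .
\]
This proves \eqref{el}. Taking $w=\delta_\cI/\nu$ gives the asserted bound with the argument of the exponential multiplied by $\nu/(\nu-2)$. If that argument is negative, the factor can be dropped. Otherwise the assertion is trivial. \hfill$\blacksquare$

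\begin{lemma}\label{l2}
If $X\sim\chi^2_\nu(\delta)$ with $\nu\ge3$, then $\Pr\{|\ln(X/\mathbb EX)|>w\}\le4e^{-w}$.
\end{lemma}

\textit{Proof.} For $h\ge0$, the inequality $e^x\ge1+x$ gives
\[
\mathbb Ee^{-hX}=(1+2h)^{-\nu/2}e^{-h\delta/(1+2h)}\le(1+2h\,\mathbb EX/\nu)^{-\nu/2}.
\]
Integrating over $h$ yields $\mathbb EX\cdot\mathbb E[1/X]\le\nu/(\nu-2)\le3$. Apply Markov's inequality to $X$ and to $1/X$. \hfill$\blacksquare$

\section{Approximation by False Columns}
The following is a continuous version of the spread lemma of \cite{FKNP}. The proof adapts the minimal-fragment argument of Park and Pham \cite{PP}.

\begin{lemma}\label{l3}
Let $\gamma$ be a standard Gaussian measure, and let $\cF$ be a measurable family of $t$-point sets. Let $X=(X_1,\dots,X_t)$ be random, and let $E$ be an event on which these points form a member of $\cF$. Suppose that, for each nonempty $\cL\subseteq\{1,\dots,t\}$, the measure $\Pr\{X_\cL\in\cdot\,,E\}$ has density at most $\kappa^{|\cL|}$ with respect to $\gamma^{\otimes|\cL|}$. Let $J=\lfloor\log_2t\rfloor+1$, and let $P_0$ be a positive integer with $\eta=t\kappa/P_0\le1/4$. Then $JP_0$ independent points from $\gamma$ contain a member of $\cF$ with probability at least $\Pr\{E\}-2J\sqrt\eta$.
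\end{lemma}

\textit{Proof.} Split the points into batches $\mathcal B_1,\dots,\mathcal B_J$ of size $P_0$, independent of $(X,E)$. Let $\cF_j$ consist of the sets $\mathcal U$ with $|\mathcal U|\le t2^{-j}$ such that $\mathcal U\cup\mathcal B_1\cup\dots\cup\mathcal B_j$ contains a member of $\cF$. On $E$, $X$ contains a member of $\cF_0$. The only possible member of $\cF_J$ is the empty set. It thus suffices to bound by $2\sqrt\eta$ the probability that $E$ holds and $X$ contains a member of $\cF_{j-1}$ but none of $\cF_j$.

Condition on the first $j-1$ batches, and put $h=\lfloor t2^{1-j}\rfloor\ge1$. On the event in question, choose an inclusion-minimal $\cL$ such that $X_\cL\cup\mathcal B_j$ contains a member of $\cF_{j-1}$. Then $l=|\cL|>h/2$, since otherwise $X_\cL\in\cF_j$. By minimality, every member of $\cF_{j-1}$ inside $X_\cL\cup\mathcal B_j$ contains $X_\cL$.

Fix $\cL$, and suppose first that $X_\cL$ has law $\gamma^{\otimes l}$. Given the unordered set $X_\cL\cup\mathcal B_j$, fix one member of $\cF_{j-1}$ inside it, if there is one. This member has at most $h$ points. By exchangeability, it contains $X_\cL$ with probability at most $\binom hl/\binom{P_0+l}l$. The density assumption and a union bound now bound the probability in question by
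\[
\sum_{l>h/2}\binom tl\kappa^l\frac{\binom hl}{\binom{P_0+l}l}
\le\sum_{l>h/2}\binom hl\eta^l\le(2\sqrt\eta)^h\le2\sqrt\eta ,
\]
as required. \hfill$\blacksquare$

\begin{lemma}\label{l4}
Let $M\to\infty$. Suppose that $t\ge cM$, $\nu=M-t\ge cM$ and $q=P/M\ge M^c$ for a fixed $c>0$. Fix $\eta\in(0,1)$ and a unit vector $\bv\in\mathbb R^M$. W.h.p., among $P$ independent standard Gaussian vectors there are $t$ whose span is within distance $q^{-(1-\eta)t/\nu}$ of $\bv$.
\end{lemma}

\textit{Proof.} Put $\epsilon=\eta/4$, $r=q^{-(1-3\epsilon)t/\nu}\to0$ and $\kappa=q^{1-\epsilon}$. Write each vector as $(\alpha,\mathbf b)$, where $\alpha$ is its coordinate along $\bv$ and $\mathbf b\in\mathbb R^{M-1}$. W.h.p., at least $P/7$ vectors have $\alpha\ge1$. Keep only these. Their components $\mathbf b$ remain independent and standard Gaussian.

Let $\cF$ consist of the $t$-point sets whose matrix $\bB=[\mathbf b_1,\dots,\mathbf b_t]$ satisfies $\|\bB\bc\|\le4r\sqrt{Mt}$ for some $\bc\in[1,2]^t$. For such a set, the combination of the full vectors with weights $c_i/\sum_jc_j\alpha_j$ is within $4r\sqrt{M/t}$ of $\bv$. This is less than $q^{-(1-\eta)t/\nu}$ for large $M$. It therefore suffices to find a member of $\cF$.

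To apply Lemma~\ref{l3}, draw $\bc$ uniformly from $[1,2]^t$ and put $\hat\bc=\bc/\|\bc\|$. Let $\bB_0$ be an independent $(M-1)\times t$ standard Gaussian matrix. Take $X$ to be the columns of
\[
\bB=\bB_0\big(\mathbf I_t-(1-r)\hat\bc\hat\bc^T\big).
\]
Let $E$ be the event that the singular values of $\bB_0$ lie in $[c'\sqrt M,2\sqrt M]$. By \eqref{DS}, $\Pr\{E\}\to1$ for a small constant $c'>0$. On $E$, we have $\|\bB\bc\|=r\|\bB_0\bc\|\le4r\sqrt{Mt}$. Moreover, $\bB$ agrees with $\bB_0$ on $\bc^\perp$, so it has $t-1$ singular values of at least $c'\sqrt M$. We check the density condition in two ranges of $l=|\cL|$.

Suppose that $l\le(1-\epsilon)t$. Given $\bc$, the rows of $\bB_\cL$ are independent centred Gaussians with covariance $\mathbf I_l-(1-r^2)\hat\bc_\cL\hat\bc_\cL^T\preceq\mathbf I_l$. Their density relative to the standard Gaussian law is at most
\[
(1-\|\hat\bc_\cL\|^2)^{-M/2}\le\Big(1+\frac{4l}{\epsilon t}\Big)^{M/2}\le e^{2Ml/(\epsilon t)}\le\kappa^l .
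\]

For larger $l$, consider the relative density of the whole matrix. For $r^2\le1/2$, it is
\[
r^{1-M}\int_{[1,2]^t}e^{-(r^{-2}-1)\|\bB\hat\bc\|^2/2}\,d\bc
\le r^{1-M}\int_{[1,2]^t}e^{-\|\bB\bc\|^2/(16tr^2)}\,d\bc .
\]
Evaluate this at a matrix with $t-1$ singular values of at least $c'\sqrt M$, and integrate in the basis of its right singular vectors. The weakest direction contributes at most $\sqrt t$, the diameter of the cube. Each other direction contributes at most $4r\sqrt{\pi t}/(c'\sqrt M)$. Hence, for a constant $C$ and large $M$, the density of $\Pr\{\bB\in\cdot\,,E\}$ is at most
\[
C^tr^{-\nu}=C^tq^{(1-3\epsilon)t}\le\kappa^{(1-\epsilon)t}.
\]
Its marginals obey the same bound, which is at most $\kappa^l$ when $l>(1-\epsilon)t$.

Lemma~\ref{l3} now applies with $P_0=\lfloor P/(7J)\rfloor$. The failure probability is $o(1)+\mathcal O(J^{3/2}q^{-\epsilon/2})$, which tends to zero. \hfill$\blacksquare$

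\end{document}
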